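# A short proof of the complexity theorem for pure adaptive search with Markov chain sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Adaptive Search (PAS) minimizes a continuous function over a convex body by repeatedly sampling uniformly from the region of improvement. Reaume, Romeijn and Smith bounded its oracle complexity when the samples come from a Markov chain sampler that is sufficiently close to uniform, in total variation, on every level set. Their proof rests on the coupling theory of Harris chains. We prove their theorem, with the same constants, from a formula for a ratio of two volumes and a one-line induction. No coupling is constructed, and only a one-sided guarantee on level sets is required of the sampler. Separately, for convex or Lipschitz objectives, we show that samplers within total variation distance $1/2$ of uniform already give an iteration bound that is linear in the dimension.

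**Key words:** Global optimization, Pure adaptive search, Markov chain sampling, Complexity.

## 1. Introduction

We study the problem

$$\min_{x\in S} f(x), \tag{P}$$

in which $S\subset\mathbb R^d$ is compact and convex with nonempty interior, and $f$ is continuous. As in [9], we normalize the range of $f$ to $[0,1]$, so that $f(x)$ is the error of the point $x$.

Patel, Smith and Zabinsky [8] introduced PAS for convex programs, and Zabinsky and Smith [14] analyzed it for Lipschitz objectives. In both cases the number of iterations grows at most linearly in $d$, provided that every iterate is exactly uniform on the region of improvement. The main theorem of Reaume, Romeijn and Smith [9, Theorem 4.1] relaxes this proviso. If $K$ iterations of PAS reach error $\varepsilon$ with probability at least $1-\alpha/2$, then $K$ runs of a sampler of accuracy $\alpha/(2K)$ reach it with probability at least $1-\alpha$. Their proof uses the convergence theorem for Harris chains, Goldstein's coupling theorem, and a Hahn decomposition.

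The shortest alternatives we know go through general perturbation bounds. One can couple the two algorithms maximally at each step, as in Roberts and Rosenthal [10]. One can also bound the distance between their distributions inductively, as in Abate, Redig and Tkachev [1] and Rudolf and Schweizer [11]; see also Lin [6, Section 8.9]. The first route needs a measurable family of maximal couplings. The second needs the estimate that controls integrals of bounded functions by the total variation distance.

We keep the induction of the second route, but need neither tool. The reason is that level sets are nested, so one uniform draw amounts to a random, explicitly given enlargement of the interval of values we wish to reach. It therefore suffices to compare probabilities of intervals. This is an elementary instance of Siegmund's duality for monotone chains [13]. Stochastic comparison is a familiar method for adaptive search (see Shen et al. [12] and Linz and Zabinsky [7]), and Kamihigashi and Stachurski [5] study order-based substitutes for total variation. Our contribution is the resulting short proof. It removes all the machinery of [9]; against the general inductive bounds, which are also short, the saving lies in the prerequisites and in a weaker hypothesis rather than in length.

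Section 2 gives the formula for one draw, Section 3 the induction, and Section 4 the main theorem. Section 5, which the main theorem does not use, treats convex and Lipschitz problems with samplers of fixed accuracy. None of the proofs relies on a cited result.

## 2. Exact and Approximate Draws from a Level Set

Write $|A|$ for the volume of $A$, and let

$$S_y=\{x\in S: f(x)<y\},\qquad y\in[0,\infty].$$

The set $S_0$ is empty. For $y>0$, the set $S_y$ is nonempty and relatively open in a convex body, so $|S_y|>0$. Let $\pi_y$ be the uniform distribution on it.

DEFINITION 2.1. *A* target *is an interval $I\subseteq[0,\infty]$ that contains $0$. For $u\in[0,1]$, put*

$$I_u=\{y\in[0,\infty]:\ u\,|S_y|\le |f^{-1}(I)|\}.$$

Since $|S_y|$ is nondecreasing in $y$ and vanishes at $0$, each $I_u$ is again a target, and the set $\{(u,y):y\in I_u\}$ is Borel.

LEMMA 2.2. *For every target $I$ and every $y>0$,*

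$$\pi_y(f\in I)=\int_0^1 \mathbf 1\{y\in I_u\}\,du .$$

*Proof.* One of the sets $S_y$ and $f^{-1}(I)$ contains the other. Hence both sides equal $\min\{1,|f^{-1}(I)|/|S_y|\}$. □

Following [9], we define the total variation distance by $\|\mu-\pi\|=2\sup_B|\mu(B)-\pi(B)|$. A sampler has *accuracy* $\delta$ on $S_y$ if it returns a point of $S_y$ whose distribution $\mu$ satisfies $\|\mu-\pi_y\|\le\delta$. In particular,

$$\mu(f\in I)\ \ge\ \pi_y(f\in I)-\delta/2\qquad\text{for every target } I. \tag{1}$$

This is the only consequence of accuracy that we use.

## 3. Pure Adaptive Search and Its Implementation

The algorithm is as follows.

**Pure Adaptive Search (PAS)**

**Step 0.** Start with $k=0$ and $Y_0=\infty$.

**Step 1.** Draw $X_{k+1}$ from $\pi_{Y_k}$, and put $Y_{k+1}=f(X_{k+1})$.

**Step 2.** Replace $k$ by $k+1$ and repeat Step 1.

An *implementation of accuracy $\delta$* performs Step 1 with a sampler of accuracy $\delta$ on the current level set. As in [9], the guarantee applies to each run of the sampler, given the outcomes of the earlier runs. We denote the values produced by the implementation by $Z_k$. It may start from $Z_0=\infty$ or from $Z_0=1$; the second choice uses only the sets $S_y$ with $y\le1$.

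If either algorithm reaches the value $0$, it has found an optimum and stays there. Both sequences of values are thus nonincreasing.

THEOREM 3.1. *For an implementation of accuracy $\delta$, every $k\ge0$ and every target $I$,*

$$\Pr(Z_k\in I)\ \ge\ \Pr(Y_k\in I)-k\delta/2 .$$

*Proof.* The case $k=0$ holds because $Z_0\le Y_0$. Suppose that the claim holds at $k$ for all targets. Then

$$
\begin{aligned}
\Pr(Z_{k+1}\in I)
&\ \ge\ \int_0^1\Pr(Z_k\in I_u)\,du-\frac{\delta}{2}\\
&\ \ge\ \int_0^1\Pr(Y_k\in I_u)\,du-\frac{(k+1)\delta}{2}\\
&\ =\ \Pr(Y_{k+1}\in I)-\frac{(k+1)\delta}{2}.
\end{aligned}
$$

The first line is (1) and Lemma 2.2, averaged over the first $k$ iterations. The second is the induction hypothesis for the targets $I_u$. The third is Lemma 2.2, averaged over $Y_k$. A current value of $0$ is no exception in the first or third line, since $0$ lies in $I$ and in every $I_u$. □

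## 4. Complexity for Global Optimization

### 4.1. THE COST OF SAMPLING

We adopt the cost model of [9]. Let $\mathcal G$ be a class of instances $(S,f)$ of (P), and let

$$\mathcal S_{\mathcal G}=\{S_y:\ y\in(0,1],\ (S,f)\in\mathcal G\}$$

be the family of their level sets. We are given Markov chain samplers that attain accuracy $\delta$ on each $d$-dimensional member of $\mathcal S_{\mathcal G}$ within $\gamma(d,\delta,\mathcal S_{\mathcal G})$ oracle calls. This count includes the evaluation of $f$ at the returned point, which is part of testing its membership in the level set.

For $\alpha\in(0,1)$ and $\varepsilon>0$, put

$$K_{\alpha,\varepsilon}=\min\{k:\Pr(Y_k\le\varepsilon)\ge1-\alpha\}.$$

Let $K^{(\mathcal G)}_{\alpha,\varepsilon}$ be an upper bound on this number over the instances in $\mathcal G$.

### 4.2. THE MAIN THEOREM

THEOREM 4.1 (Reaume, Romeijn and Smith [9]). *Let the positive integer $K$ and the accuracy $\delta$ satisfy*

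$$K\ge K^{(\mathcal G)}_{\alpha/2,\varepsilon}\qquad\text{and}\qquad \delta\le\frac{\alpha}{2K}.$$

*On every instance in $\mathcal G$, PAS implemented with these samplers finds a point of error at most $\varepsilon$, with probability at least $1-\alpha$, using at most*

$$K\cdot\gamma(d,\delta,\mathcal S_{\mathcal G})$$

*oracle calls.*

*Proof.* Perform $K$ iterations, each costing at most $\gamma(d,\delta,\mathcal S_{\mathcal G})$ calls. Since $Y_k$ is nonincreasing, $\Pr(Y_K\le\varepsilon)\ge1-\alpha/2$. Theorem 3.1 with $I=[0,\varepsilon]$ gives

$$\Pr(Z_K\le\varepsilon)\ \ge\ 1-\frac\alpha2-\frac{K\delta}{2}\ \ge\ 1-\alpha. \qquad\square$$

REMARK 4.2. The proof works whenever $\delta\le\alpha/K$, and it needs only (1), which is much weaker than closeness in total variation. For example, let $f(x)=x$ on $[0,1]$, and sample $S_y$ uniformly from the grid $\{0,y/m,\dots,(m-1)y/m\}$. Then (1) holds with $\delta=0$, although the total variation distance from $\pi_y$ has its largest possible value, $2$.

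REMARK 4.3. The argument in [9] conditions on the event that all samples are exactly uniform, and then applies the failure bound for exact PAS. This step needs care. In the instance above, the uniform distribution on $[\delta/2,1)$ has accuracy $\delta$ on $S_1$. It never produces a point below $\delta/2$, so no conditioning makes it uniform on $S_1$. The coupling argument can be repaired by bounding the probability of an intersection instead of a conditional probability. In the present proof the question does not arise.

## 5. Complexity for Convex and Lipschitz Problems

Theorem 4.1 keeps the iteration count of exact PAS, and asks for greater accuracy as that count grows. If the count is bounded through volumes instead, a fixed accuracy is enough. Tracking volumes is standard in randomized cutting plane methods; see Bertsimas and Vempala [3] and Dabbene, Shcherbakov and Polyak [4]. Baritompa et al. [2] obtained linear complexity under a different relaxation of uniform sampling.

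THEOREM 5.1. *Let $\varepsilon>0$ and $p=|\{x\in S:f(x)\le\varepsilon\}|/|S|$. For an implementation of accuracy $\delta$ and every $K\ge1$,*

$$\Pr(Z_K>\varepsilon)\ \le\ \frac1p\left(\frac{1+\delta}{2}\right)^{K}.$$

*Proof.* Condition on the first $k$ iterations, and suppose that $Z_k=y>0$. For $r\in(0,1)$, consider the target

$$I=\{z:|S_z|\le r|S_y|\}.$$

The function $z\mapsto|S_z|$ is left continuous and equals $|S|$ for $z>1$. Hence $I=[0,t]$ for some finite $t<y$, and

$$|f^{-1}(I)|=\lim_{z\downarrow t}|S_z|\ \ge\ r|S_y|.$$

Since $f^{-1}(I)\subseteq S_y$, inequality (1) shows that the ratio $|S_{Z_{k+1}}|/|S_y|$ exceeds $r$ with conditional probability at most $1-r+\delta/2$. This ratio lies in $[0,1]$, so integration over $r$ bounds its conditional mean by $(1+\delta)/2$. When $Z_k=0$, both volumes vanish. Therefore

$$\mathrm E\,|S_{Z_K}|\ \le\ \left(\frac{1+\delta}{2}\right)^K|S|.$$

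Finally, $Z_K>\varepsilon$ implies $|S_{Z_K}|\ge p|S|$, and Markov's inequality gives the result. □

COROLLARY 5.2. *Let $\alpha,\varepsilon\in(0,1)$. Suppose that $f$ is convex, and put $c=1$; or suppose that $f$ has Lipschitz constant $\kappa$ and $S$ has diameter $\Delta$, and put $c=\kappa\Delta$. Then an implementation of accuracy $1/2$ finds a point of error at most $\varepsilon$, with probability at least $1-\alpha$, within*

$$K=\left\lceil 4\left(d\ln\frac c\varepsilon+\ln\frac1\alpha\right)\right\rceil$$

*iterations. For an instance in $\mathcal G$, this takes at most $K\cdot\gamma(d,1/2,\mathcal S_{\mathcal G})$ oracle calls.*

*Proof.* We use the scaling argument underlying the bounds of [8, 14]. Since the range of $f$ is $[0,1]$, we have $c\ge1$. Shrink $S$ toward a minimizer by the factor $\varepsilon/c$. The image lies in $S$, and under either hypothesis $f\le\varepsilon$ on it. Thus $p\ge(\varepsilon/c)^d$. As $\ln(4/3)>1/4$, Theorem 5.1 gives

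$$\Pr(Z_K>\varepsilon)\le(c/\varepsilon)^d\,(3/4)^K\le\alpha. \qquad\square$$

## 6. Concluding Remarks

The theorem of Reaume, Romeijn and Smith follows from the nesting of level sets and the one-sided inequality (1). Neither the ergodic properties of the sampler nor any notion of an exactly uniform sample plays a role. As in [9], the bounds are relative to the cost $\gamma$ of sampling, which we have not estimated. It would be interesting to know whether (1) can be achieved substantially faster than mixing in total variation, particularly on nonconvex level sets.
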